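# On a Connected Observation Pattern, the Worst-Case Dimension of a Regularized Non-negative Latent Factor Model Is Linear in the Cycle Rank

Claude

*Autonomous unpublished manuscript*

***Abstract*—**A non-negative latent factor (NLF) model fits the known entries Λ of an $|M|\times|N|$ high-dimensional and sparse matrix with $d$ non-negative factors under $L_2$ regularization. This study asks at which $d$ a further factor stops lowering the global minimum. Let $D(\Lambda)$ be the largest such $d$ over all non-negative data on Λ. For every connected pattern and all positive regularization constants, with or without linear biases, we prove that a) $\beta/800-1\le D(\Lambda)\le 20\beta+3$, where $\beta=|\Lambda|-|M|-|N|+1$ is the cycle rank, and b) $D(\Lambda)=(1-o(1))|\Lambda|$ whenever $|\Lambda|/(|M|+|N|)\to\infty$. Thus, a tridiagonal pattern of order $n$ can need linearly many factors, although three suffice if either non-negativity or regularization is removed.

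***Index Terms*—**Non-negative Latent Factor Analysis, High-Dimensional and Sparse Matrix, Latent Dimension, Cycle Rank, Completely Positive Completion, Graph Minor

## I. Introduction

A high-dimensional and sparse (HiDS) matrix records a few of the interactions between two large entity sets. An NLF model [1], [2] describes it by non-negative factors trained on the known entries. Liu, Luo and Wang [1] study this training for a fixed dimension $d$ far below $\min\{|M|,|N|\}$. Their objective combines an observation pattern, non-negativity and an $L_2$ penalty. How many factors does this objective call for, and which feature of the pattern decides it?

Without the penalty, $\min\{|M|,|N|\}$ factors fit any non-negative data. Without non-negativity, the treewidth of the pattern plus one suffices, by a result of Laurent and Varvitsiotis [3, Lemma 3]. With both, Haeffele and Vidal [4] give the upper bound $|M||N|$ and show that a local minimizer with a zero factor is global; see also [5]. The penalty then corresponds to a weighted form of the non-negative nuclear norm [6].

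The closest lower bounds concern fully specified completely positive matrices of order $n$. Their largest cp-rank is $n^2/2-O(n^{3/2})$ by Bomze, Schachinger and Ullrich [7], and $n^2/2-O(n)$ by Lavi [8]. These bounds use every entry of a symmetric matrix, and they do not show how the answer depends on a pattern with missing entries.

This paper treats every connected pattern. Its contributions are:

a) A proof that the worst-case dimension is within constant factors of the cycle rank, i.e., the number of known entries beyond a spanning tree (Theorems 1 and 2);

b) A proof that it is asymptotically one factor per known entry whenever the average degree grows, however uneven the pattern is (Theorem 3); and

c) The same estimates for the completely positive analogue of the Gram dimension of [3], on every connected graph.

Section II sets up the problem, and Section III proves the bounds. Section IV works out examples, Section V discusses scope, and Section VI concludes.

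## II. Preliminaries

### A. Problem Formulation

View Λ as the edge set $E$ of a bipartite graph $G$ on $V=M\sqcup N$. We assume that $G$ is connected and has an edge. Its cycle rank is $\beta=|E|-|V|+1$. For data $y\ge0$ on Λ, the objective of [1] is

$$\varepsilon=\frac12\sum_{(m,n)\in\Lambda}\Big((y_{m,n}-\hat y_{m,n})^2+\lambda_A\|a_m\|^2+\lambda_X\|x_n\|^2\Big),\tag{1}$$

where $a_m,x_n\in\mathbb R_+^d$ and $\hat y_{m,n}=\langle a_m,x_n\rangle$. The biased model adds $b_m+c_n$ to $\hat y_{m,n}$, with $b_m,c_n\ge0$, and adds $\lambda_Bb_m^2+\lambda_Cc_n^2$ to each summand. All regularization constants are fixed and positive. Every statement below holds for both models.

Stack the vectors $a_m,x_n$ as the rows $z_v$ of a matrix $Z$, so that each column is one factor. The factor penalty is $\frac12\sum_v\omega_v\|z_v\|^2$, where $\omega_v>0$ is $\lambda_A$ or $\lambda_X$ times the degree of $v$.

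***Definition* 1.** Let $\varepsilon_d(y)$ be the global minimum with $d$ factors. Let $d^*(y)$ be the least $d$ with $\varepsilon_d(y)=\inf_{d'}\varepsilon_{d'}(y)$, and let $D=D(\Lambda)=\max_{y\ge0}d^*(y)$.

### B. Non-negative Gram Dimension

Let $H$ be any simple graph. A *configuration* of width $d$ is a matrix $Z\in\mathbb R_+^{V(H)\times d}$. Its *moments* are the numbers $\|z_v\|^2$ for all vertices and $\langle z_u,z_v\rangle$ for all edges.

***Definition* 2.** $g(H)$ is the least $d$ such that every configuration has the same moments as one of width $d$.

Moments add over columns, so they form a convex cone. By Carathéodory's theorem, any $j$ entries of $ZZ^{\mathrm T}$ can be reproduced in width $j$. Bounded moments give bounded rows, so the moment vectors of each width form a closed set, as does the whole cone.

As in [3], $g$ cannot increase when taking minors. Deletions are immediate. To undo the contraction of an edge $uv$, duplicate the row; the moments then force $\|z_u-z_v\|^2=0$.

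### C. Basic Properties

The first two parts of the next lemma use standard arguments [4], [5].

***Lemma* 1.** We have $d^*(y)\le|\Lambda|$ and $\varepsilon_0(y)>\varepsilon_1(y)>\dots>\varepsilon_{d^*(y)}(y)$. The data with $d^*(y)=D$ form a non-empty, relatively open subset of $\mathbb R_+^\Lambda$.

***Proof of Lemma* 1.** Take a minimizer with $d>|\Lambda|$ columns. Their vectors of edge moments satisfy a non-trivial linear relation, with coefficients $c_k$. Multiplying column $k$ by $\sqrt{1+tc_k}$ preserves the fit. The penalty is affine in $t$, hence constant by optimality. Moving $t$ until a column vanishes gives $\varepsilon_{d-1}=\varepsilon_d$.

Next, suppose $\varepsilon_{d+1}=\varepsilon_d$. A minimizer of width $d$ cannot be improved by rescaling it, appending a column or changing the biases. These give the first-order optimality conditions over the whole moment cone. Since ε is convex in the moments and biases, $d\ge d^*(y)$.

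Finally, each $\varepsilon_d$ is continuous in $y$, and $d^*(y)=D$ means $\varepsilon_{D-1}(y)>\varepsilon_{|\Lambda|}(y)$. ■

## III. Dimension Analysis of the Non-negative Latent Factor Model

### A. An Alternative Description of the Dimension

The data prescribe only edge moments. We first show that regularization effectively prescribes the norms as well.

***Proposition* 1.** $g(G)-2\le D\le g(G)$.

***Proof of Proposition* 1.** The upper bound holds because ε depends on $Z$ only through its moments. The lower bound takes two steps.

*1) Exact fits.* Given positive weights μ, a *μ-minimal fit* of $y\ge0$ minimizes $\sum_v\mu_v\|z_v\|^2$ among configurations of any width with edge moments $y$. One exists, since one column per edge is feasible and the cone is closed. We claim that one has width $D$.

Rescaling rows by $\sqrt{\mu_v/\omega_v}$ reduces the claim to $\mu=\omega$. Let $Z^0$ be an ω-minimal fit. Let $\sqrt\tau Z_\tau$ be the factors of a width-$D$ minimizer for the data $\tau y$. Comparison with $\sqrt\tau Z^0$ and zero biases shows that the penalty of $Z_\tau$ is at most that of $Z^0$. It also shows that all residuals and biases are $O(\sqrt\tau)$. Hence $Z_\tau$ has edge moments $y+O(\tau^{-1/2})$, and any limit point as $\tau\to\infty$ proves the claim.

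*2) Prescribed norms.* Take any configuration, with edge moments $y_{uv}$ and squared norms $\sigma_v$. For $\kappa>0$, let $Z$ minimize

$$\Psi=\kappa\sum_{uv\in E}(\langle z_u,z_v\rangle-y_{uv})^2+\sum_v e^{\kappa(\|z_v\|^2-\sigma_v)}$$

over all widths. The minimum is attained and is at most $|V|$. Put $\mu_v=\kappa e^{\kappa(\|z_v\|^2-\sigma_v)}$ at this minimizer. Replace the last sum in Ψ by $\sum_v\mu_v\|z_v\|^2$, and call the result Φ.

Both functions are convex in the moments and have the same gradient at $Z$. Thus $Z$ minimizes Φ, so it is a μ-minimal fit of its own edge moments. Step 1 gives another minimizer $Z'$ of Φ, with width $D$ and the same edge moments. Stationarity under scaling row $v$ gives

$$\mu_v\|z_v\|^2=\kappa\sum_{u\sim v}(y_{uv}-\langle z_u,z_v\rangle)\langle z_u,z_v\rangle$$

for both $Z$ and $Z'$. So their norms agree too, and $\Psi(Z')\le|V|$.

Letting $\kappa\to\infty$ yields a configuration of width $D$ with edge moments $y$ and squared norms at most $\sigma_v$. Two more columns, one supported on $M$ and one on $N$, restore the norms without changing any edge moment. ■

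### B. An Upper Bound by the Cycle Rank

***Theorem* 1.** Every connected graph has $g\le20\beta+3$. Hence $D\le\min\{|\Lambda|,\,20\beta+3\}$ for every connected pattern.

The difficulty is that a long path must be rebuilt inside the orthant from a bounded amount of information.

***Lemma* 2.** Let $p_0,\dots,p_l$ be non-negative unit vectors with $\theta_j=\angle(p_{j-1},p_j)<\pi/2$. There is an index $i$ with the following property. Suppose $p_0,p_{i-1},p_i,p_l$ are replaced by unit vectors in $\mathbb R_+^d$, preserving

$$\langle p_0,p_l\rangle,\quad\langle p_0,p_{i-1}\rangle,\quad\langle p_{i-1},p_i\rangle,\quad\langle p_i,p_l\rangle.\tag{2}$$

Then the new $p_0$ and $p_l$ are joined by a sequence of unit vectors in $\mathbb R_+^{d+6}$ with successive angles $\theta_1,\dots,\theta_l$, each having a zero coordinate.

***Proof of Lemma* 2.** Let $e_j,e_j'$, $j=1,2,3$, be the six new coordinate vectors, and put $f_j=e_j\cos\psi+e_j'\sin\psi$ for $\psi\in[0,\pi/2]$. For non-negative unit vectors $a,b$ in the old coordinates, the *track* $\Gamma_{a,b,\psi}$ follows great-circle arcs at unit speed:

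$$a\to b\to f_1\to f_2\to f_3\to f_1\to\cdots.$$

Every point of a track has a zero coordinate.

Seen from any point of a track, the angle to later points increases strictly until it reaches $\pi/2$. This is clear on the current arc. The next arc ends at a vector orthogonal to the current arc, so along it the inner product is multiplied by a cosine that falls to zero. We can therefore define a *step* of angle $\theta<\pi/2$ by advancing to the first point at that angle. A step covers arclength at least θ and depends continuously on the track and the starting position.

*1) Choice of $i$.* Let $\delta=\angle(p_0,p_l)$. On $\Gamma_{p_0,p_l,0}$, start at $\sigma_0=0$ and take steps $\theta_1,\dots,\theta_l$, reaching positions $\sigma_1,\dots,\sigma_l$. Also start at $\tau_l=\delta$ and take forward steps $\theta_l,\dots,\theta_1$, reaching $\tau_{l-1},\dots,\tau_0$. These positions depend only on δ and the $\theta_j$.

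The triangle inequality gives $\sigma_l\ge\tau_l$. Let $i\ge1$ be least with $\sigma_i\ge\tau_i$, so that $\sigma_{i-1}\le\tau_{i-1}$. Then $\tau_i\in[\sigma_{i-1},\sigma_i]$ or $\sigma_{i-1}\in[\tau_i,\tau_{i-1}]$. In both cases, the points at $\sigma_{i-1}$ and $\tau_i$ make an angle at most $\theta_i$.

*2) Closing the path.* Now use the replaced vectors. Build one arm by steps $\theta_1,\dots,\theta_{i-1}$ along $\Gamma_{p_0,a,0}$. Build another by steps $\theta_l,\dots,\theta_{i+1}$ along $\Gamma_{p_l,b,\psi}$. The angle between their ends is continuous in $(a,b,\psi)$.

At $(p_l,p_l,0)$, this angle is at most $\theta_i$ by Step 1. At $(p_{i-1},p_i,\pi/2)$, the triangle inequality and (2) show that the arms reach or pass $p_{i-1}$ and $p_i$. Their ends are then $\alpha p_{i-1}$ and $\alpha'p_i$, with $\alpha,\alpha'\in[0,1]$, plus mutually orthogonal vectors in the new coordinates. So the angle is at least $\theta_i$. The parameter set is connected, and some choice gives exactly $\theta_i$. ■

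***Proof of Theorem* 1.** By closedness and row scaling, it suffices to treat configurations with positive entries and unit rows.

Suppose $\beta\ge1$, and repeatedly delete vertices of degree one. Call the remaining vertices of degree at least three *nodes*; if only a cycle remains, choose one vertex as its node. A degree count gives at most $2\beta-1$ nodes, joined by at most $3\beta-2$ internally disjoint paths, possibly closed.

Record the squared norm of each node. For each path, record the four numbers (2) and the squared norms of $p_{i-1},p_i$. Carathéodory's theorem reproduces all these numbers in width

$$(2\beta-1)+6(3\beta-2)=20\beta-13.$$

Lemma 2 rebuilds all the paths with the same six extra coordinates.

It remains to restore the deleted vertices. In dimension at least three, the non-negative unit vectors having a zero coordinate form a connected set. For each member $z$, this set contains a vector orthogonal to $z$, and hence a vector at any angle in $[0,\pi/2]$ from $z$. So the deleted vertices can be restored one at a time.

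This gives width $20\beta-7$. When $\beta=0$, the last argument alone gives width three. Lemma 1 and Proposition 1 finish the proof. ■

### C. A Matching Lower Bound

***Theorem* 2.** Every connected graph has $g\ge1+\beta/800$. Hence $D\ge\beta/800-1$ for every connected pattern.

We prove this in three steps. We build small graphs that restrict each column to finitely many rays, combine them in cones, and find enough such cones inside a minor of $G$. Counting the span of finitely many admissible rays is the method of [7].

*1) Rigid tables.*

From now on, a vertex's name also denotes its coordinate in a column. A *moment form* is a linear combination of the squares $v^2$ and the products $vv'$ over edges. Its sum over the columns depends only on the moments.

***Definition* 3.** A *table* for a graph with a root $u$ is a finite family $T$ of non-negative columns such that:

- $u=1$ on $T$, and no coordinate vanishes identically on $T$;
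- if the columns of a configuration are non-negative multiples of members of $T$, then so are the columns of every configuration with the same moments.

Its *gain* is the dimension of the space of moment forms restricted to $T$, minus one. A vertex set is *free* if its coordinates and the constant 1 are linearly independent on $T$.

The second condition is verified as follows. If a moment form vanishes on $T$ and is non-negative on each column of the competing configuration, it must vanish on each of those columns.

For example, an edge $uv$ has the *copy table* $\{(1,1)\}$, certified by $(u-v)^2$. A triangle $uvw$ has the table $\{(1,1,0),(1,0,1)\}$, certified by $(u-v-w)^2+vw$. In the latter, $\{v\}$ and $\{w\}$ are each free.

***Lemma* 3.**

a) A graph with a table of gain γ has $g\ge1+\gamma$.

b) Given two disjoint graphs with tables, identify the root of the second with any vertex $b$ of the first. The result has a table whose gain is at least the sum of the two gains.

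c) Let the root $u$ be adjacent to all other vertices. Suppose the vertices are covered by subgraphs that share only $u$, each with a table rooted at $u$ and a free set $S_a$. Then the graph has a table of gain at least $\sum_a|S_a|$ plus the number of edges joining different sets $S_a$.

***Proof of Lemma* 3.** a) The moment vectors of $T$ span a space of dimension $1+\gamma$. Their cone is not covered by finitely many proper subspaces. Choose a point of it outside every span of γ of these vectors. Any configuration with these moments needs $1+\gamma$ columns.

b) Use the columns $(t,\,t_bt')$ for $t\in T_1$ and $t'\in T_2$. In a competing configuration, each column restricts to $\alpha t$ and $\alpha't'$ on the two graphs. Their common vertex forces $\alpha'=\alpha t_b$, so this is a table.

The moment forms restrict to $F_1(t)+t_b^2F_2(t')$. As $t_b$ is not identically zero, $t_b^2F_2(t')$ is a function of $t$ alone only when $F_2$ is constant. The two spaces of functions thus overlap in at most one dimension.

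c) Gluing at $u$ gives the product of the tables, and adding edges preserves Definition 3. On this product, consider the constant $u^2$, the functions $uv$ for $v\in\bigcup_aS_a$, and the products $vv'$ from different $S_a$. They are distinct tensor products of independent functions, so they are independent. ■

*2) Tables for cones.*

The *cone* over $H$ is obtained by adding a root $u$ adjacent to every vertex. Write $x_+=\max\{x,0\}$.

***Lemma* 4.** Suppose the vertices of $H$ are divided into *hubs* and *leaves*, and the leaves are divided into sequences $w_1,\dots,w_s$ with $s\ge2$, called *chains*. Each consecutive pair in a chain is a *link* and is assigned a hub adjacent to both its leaves. Suppose every hub has a link, and the links of each chain with $s\ge3$ alternate between two adjacent hubs. Then the cone over $H$ has a table such that:

a) the leaves other than the first three of each chain form a free set; and

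b) if there is only one hub, then the hub, the set of first leaves and the set of second leaves are each free.

***Proof of Lemma* 4.** Number the links of hub $h$ by $j=1,\dots,r_h$. To its $j$th link attach

$$L=\frac{h}{j-1/2},\qquad\eta=(L-u)_+.$$

Within a chain, write $L_i,\eta_i$ for the link $(w_i,w_{i+1})$. Set $L_0=L_s=\eta_0=\eta_s=0$ and $f_i=L_{i-1}+L_i-u$. Consider the conditions

- (C1) $hh'=0$ whenever $h,h'$ alternate on a chain;
- (C2) $w_i=((-1)^if_i)_+$ for every leaf;
- (C3) $h\in\{0,u,2u,\dots,r_hu\}$ for every hub.

Let $T$ be the set of solutions with $u=1$. The solutions with $u\ge0$ are exactly its non-negative multiples. No coordinate vanishes identically: odd leaves are positive when all hubs are zero, and an even leaf is positive when one of its hubs $h$ equals $r_h$.

We force the three conditions in turn. The moment forms $hh'$ force (C1). Under (C1), at most one of $L_{i-1},L_i$ is non-zero, so

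$$(f_i)_+=\eta_{i-1}+\eta_i,\qquad\eta_{i-1}\eta_i=0.$$

Put $x_i=(-1)^if_i$. Telescoping gives

$$\sum_i(x_i)_+^2=\sum_{i\text{ odd}}f_i^2+\sum_i(-1)^i(\eta_{i-1}^2+\eta_i^2)=\sum_{i\text{ odd}}f_i^2.$$

Consequently,

$$\sum_i(w_i^2-2w_ix_i)+\sum_{i\text{ odd}}f_i^2=\sum_i\Big((w_i-(x_i)_+)^2+2w_i(-x_i)_+\Big).$$

The left side is a moment form. The right side is non-negative and vanishes exactly when (C2) holds on the chain. This forces (C2).

Under (C1) and (C2),

$$w_i=\eta_{i-1}+\eta_i-\mathbf 1_{\{i\text{ odd}\}}f_i.\tag{3}$$

By induction along each chain, every η agrees with a linear form in the coordinates. So every $u\eta$ agrees with a moment form, and the same is true of

$$h^2-2u\sum_{j=1}^{r_h}\big(h-(j-\tfrac12)u\big)_+=\min_{0\le j\le r_h}(h-ju)^2.$$

This identity holds because the successive differences of $(h-ju)^2$ are $-2u(h-(j-\frac12)u)$, which are non-decreasing in $j$. It forces (C3), so $T$ is a table.

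For a), suppose $\sum_w\alpha_ww$ is constant on $T$, with $\alpha=0$ on the first three leaves of each chain. Give each link the coefficient $c$ equal to the sum of α over its two leaves. Let one hub $h$ range over $0,\dots,r_h$, with the other hubs zero. By (3), $\sum_jc_j(h/(j-\frac12)-1)_+$ is affine on this range, where $c_j$ belongs to the $j$th link of $h$. Its second differences give

$$\frac{c_j}{j-1/2}+\frac{c_{j+1}}{j+1/2}=0\qquad(1\le j<r_h).$$

Every hub serves the first or second link of some chain, and that link has $c=0$. Hence all $c$ vanish. Induction along the chains gives $\alpha=0$.

For b), all chains have length two, and $T$ is indexed by $h=0,\dots,r_h$. The first leaf of link $j$ is positive exactly when $h<j$, and the second exactly when $h\ge j$. Each family, together with 1, is triangular. The hub itself is non-constant. ■

Write $e(H)$ for the number of edges of $H$, and $e(B)$ for the number spanned by a vertex set $B$.

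***Proposition* 2.** The cone over any graph $H$ has a table of gain at least $e(H)/16$.

***Proof of Proposition* 2.** Make isolated vertices copies of the root. Partition the others into as many parts as possible, each spanned by a star with at least one leaf. This is possible because a minimal spanning subgraph without isolated vertices is a union of stars.

If a star with three or more leaves had two adjacent leaves, they could form a new part. So each part spans at most as many edges as it has vertices.

For a part of size two, use the triangle table. For a larger part, pair its leaves and apply Lemma 4 with the center as the only hub. If one leaf remains, glue it to the center as a copy. In either case, the part splits into four free sets, some possibly empty.

Choose one of the four uniformly and independently in each part. A vertex is chosen with probability $1/4$, and both ends of an edge between parts are chosen with probability $1/16$. The expected gain guaranteed by Lemma 3c) is therefore at least $e(H)/16$. ■

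*3) Finding the cones.*

Connected dominating sets are a known source of apex vertices in minors [9], [10]. Here we need many of them at once, with little total loss of edges. The geometric count below resembles the sampling argument of [11].

***Lemma* 5.** Let $H$ be a non-empty graph and $0<p<1$. Its vertices can be partitioned into ordered pieces $U_i\sqcup B_i$ such that:

a) $U_i$ is non-empty and connected, and every vertex of $B_i$ has a neighbor in $U_i$;

b) if $H$ is connected and $i>1$, then $U_i$ has a neighbor in an earlier piece; and

c) $\sum_ie(B_i)\ge(1-p)^2\big(e(H)-(|V(H)|-1)/p\big)$.

***Proof of Lemma* 5.** Color the vertices independently, red with probability $p$ and blue with probability $q=1-p$. Reveal colors only upon visiting, and break all ties by a fixed order.

Begin a phase at an unvisited vertex, adjacent to a visited one if possible. If it is blue, it alone forms $U_i$, and $B_i$ is empty. Otherwise, keep visiting unvisited neighbors of this phase's red vertices until none remain. The red vertices of the phase form $U_i$, and the blue ones form $B_i$. This gives a) and b).

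An edge with two blue ends lies within some $B_i$ unless it joins different pieces. Charge each such exception to its end $v$ in the later piece. All neighbors of $v$ in earlier pieces are blue, since a red one would have caused an earlier visit to $v$.

Thus $v$ receives at least $j$ charges only if $v$ and its first $j$ visited neighbors are all blue. Each newly revealed color is independent of the past, so this has probability at most $q^{j+1}$. The expected charge is at most $q^2/p$, and it is zero for the first vertex. Subtracting from the expected $q^2e(H)$ blue edges proves c) for some coloring. ■

***Lemma* 6.** Apply Lemma 5 to a connected graph $G$. Let $H_i$ be obtained from $G[B_i]$ by contracting edges. If the cone over each $H_i$ has a table of gain $\gamma_i$, then $g(G)\ge1+\sum_i\gamma_i$.

***Proof of Lemma* 6.** Contract each $U_i$ to a root and each $G[B_i]$ to $H_i$. For $i>1$, keep one edge from the root to an earlier piece. Delete all other edges between pieces, and contract the kept ones. The resulting minor consists of the cones, glued successively as in Lemma 3b). Apply Lemma 3a). ■

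***Proof of Theorem* 2.** Proposition 2 and Lemmas 5 and 6 show that every connected graph satisfies

$$g\ge1+\frac{(1-p)^2}{16}\Big(|E|-\frac{|V|-1}{p}\Big)\qquad(0<p<1).\tag{4}$$

As is usual for dense minors [12], contract edges lying in no triangle until none remain. This preserves simplicity, connectedness and β.

The resulting graph has $|E|\ge\frac32(|V|-1)$. Indeed, grow a vertex set from one vertex, each time adding a triangle through an edge that leaves the set. Each addition brings either one vertex and at least two edges, or two vertices and at least three edges.

Hence $|V|-1\le2\beta$ in this minor. With $p=4/5$, (4) gives

$$g\ge1+\frac1{400}\Big(\beta-\frac{|V|-1}{4}\Big)\ge1+\frac\beta{800}.$$

Proposition 1 gives the bound on $D$. ■

### D. The Sharp Constant for Growing Degree

***Theorem* 3.** Let $\rho=|E|/|V|$. Every connected graph with an edge has $(1-7\rho^{-1/4})|E|\le g\le|E|+|V|$. For every connected pattern,

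$$(1-7\rho^{-1/4})|\Lambda|\le D\le|\Lambda|.$$

***Proof of Theorem* 3.** The upper bounds were shown in Section II. For the lower bounds, we may assume $x=\rho^{1/4}>7$. Put $k=\lceil x/2\rceil$ and $p=(2\rho)^{-1/2}$.

*1) Nested hubs.* Apply Lemma 5 to $G$, and call this round 0. In each of rounds $1,\dots,2k$, apply it inside every non-empty set $B$ from the preceding round. Each round reduces the total number of edges within the sets $B$ by at most

$$2p|E|+|V|/p\le3|E|/x^2.$$

Contract every set $U$ from rounds $1,\dots,2k$ to a hub. This turns each round-0 set $B_i$ into a graph $H_i$. A hub is adjacent to all later hubs and final vertices that come from its own set $B$; we say that these lie *below* it. Here the final vertices are those in the sets $B$ of round $2k$.

*2) Chains.* Color the final vertices with $k$ colors so that at most $|E|/k$ edges within final sets have ends of equal color. A uniformly random coloring achieves this on average.

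For each color $c$, take each hub $h'$ of round $2c$ and the hub $h$ of round $2c-1$ above it. If at least four vertices of color $c$ lie below $h'$, arrange them in one chain whose links alternate between $h$ and $h'$.

All chains sharing the same $h$, together with their hubs, form an instance of Lemma 4. Different instances are vertex-disjoint. Use the free sets of Lemma 4a), and make every unused vertex a copy of the root of its cone.

*3) Counting.* Below each hub $h'$ of round $2c$, at most three vertices of color $c$ are outside these free sets. Each has at most $|B_{h'}|$ neighbors in its final set, where $B_{h'}$ is the set $B$ belonging to $h'$. Within one round, the sets $B_{h'}$ are disjoint. So the omitted vertices account for at most $3k|V|$ edges within final sets.

Every remaining edge within a final set whose ends differ in color joins two different free sets. Lemmas 3c) and 6 now give

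$$g\ge|E|\Big(1-\frac{3(2k+1)}{x^2}-\frac1k-\frac{3k}{x^4}\Big).$$

Since $x/2\le k\le x/2+1$, $x>7$ and $|E|\ge x^4$, the three subtracted terms together with $2/|E|$ total less than $7/x$. Hence $g-2\ge(1-7/x)|E|$, and Proposition 1 applies. ■

## IV. Examples and Analysis

The following bounds come from the proofs above; no numerical experiment is used.

a) **Two rows can need arbitrarily many factors.** For a full $2\times n$ pattern with $n\ge3$, contract one column vertex into the first row. This gives the cone over a star with $n-1$ leaves. Lemmas 3 and 4 and Proposition 1 yield $D\ge\lfloor(n-1)/2\rfloor-1$. Without the penalty, two factors fit the data exactly.

b) **Bounded degree and bounded treewidth do not help.** The tridiagonal pattern of order $n$ is a ladder graph. Contracting one rail gives the cone over a path on $n$ vertices. Its $\lfloor n/2\rfloor$ disjoint edges carry triangle tables, so $D\ge\lfloor n/2\rfloor-1$. Without non-negativity, three factors suffice because the treewidth is at most two [3]. Without the penalty, three factors fit exactly: give the rows the three coordinate vectors in cyclic order.

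c) **The bound is informative at practical sizes.** The ML20M pattern reported in [1] has $20{,}000{,}263$ entries, $138{,}493$ rows and $26{,}744$ columns. For any connected pattern of these sizes, (4) with $p=1/16$ gives $D>950{,}000$. This concerns worst-case values on the pattern, not the actual ratings.

## V. Discussions

### A. Local and Global Optima

Whether a stationary point of an NLF model is globally optimal is raised in [1]. One available certificate is a local minimizer with a zero factor [4, Theorem 1]. On the open set of data in Lemma 1, no such minimizer exists for any $d\le D$. For $d<D$, every algorithm, including the multiplicative update of [1], stays a positive distance above the optimal value over all dimensions. These conclusions use no convergence assumption.

### B. Connections with Completely Positive Matrices

The number $g(K_n)$ is the largest cp-rank in order $n$. Theorem 3 extends its leading asymptotics from complete graphs to all connected graphs of growing average degree. For $K_n$ itself, the error terms in [7] and [8] are sharper than ours.

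Theorem 2 cannot be obtained by applying those results to clique minors, since both examples a) and b) exclude $K_4$. Theorems 1 and 2 show that $g$ is bounded on a class of connected graphs exactly when the cycle rank is bounded. In contrast, bounded treewidth suffices for the ordinary Gram dimension [3].

### C. Scope of the Results

The bounds concern exact optimality for worst-case data, whose values may be large relative to the regularization constants. They give no lower bound on the size of the improvement from an extra factor, and they make no claim about prediction error. For a disconnected pattern, the objective separates, and $D$ is the maximum over its components.

## VI. Conclusions

On every connected pattern, the worst-case number of factors needed to optimize a regularized NLF model is $\Theta(1+\beta)$, with or without linear biases. When the average degree grows, it is asymptotically the number of known entries. The best constants for sparse patterns, and the number of factors needed by typical data, remain open.

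## References

[1] Z. Liu, X. Luo, and Z. Wang, "Convergence analysis of single latent factor-dependent, non-negative and multiplicative update-based non-negative latent factor models," *IEEE Trans. Neural Netw. Learn. Syst.*, DOI 10.1109/TNNLS.2020.2990990.

[2] X. Luo, M. Zhou, Y. Xia, and Q. Zhu, "An efficient non-negative matrix-factorization-based approach to collaborative filtering for recommender systems," *IEEE Trans. Ind. Informat.*, vol. 10, no. 2, pp. 1273–1284, 2014.

[3] M. Laurent and A. Varvitsiotis, "A new graph parameter related to bounded rank positive semidefinite matrix completions," arXiv:1204.0734.

[4] B. D. Haeffele and R. Vidal, "Structured low-rank matrix factorization: Global optimality, algorithms, and applications," arXiv:1708.07850.

[5] F. Bach, J. Mairal, and J. Ponce, "Convex sparse matrix factorizations," arXiv:0812.1869.

[6] H. Fawzi and P. A. Parrilo, "Lower bounds on nonnegative rank via nonnegative nuclear norms," arXiv:1210.6970.

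[7] I. M. Bomze, W. Schachinger, and R. Ullrich, "New lower bounds and asymptotics for the cp-rank," *SIAM J. Matrix Anal. Appl.*, vol. 36, pp. 20–37, 2015.

[8] Y. Lavi, "A linear gap for the maximal cp-rank," arXiv:2610.02289.

[9] F. Illingworth and D. R. Wood, "Dominating $K_t$-models," arXiv:2405.14299.

[10] A. Girão, S. Norin, Y. Tamitegama, and J. Tan, "Two relaxations of the dominating Hadwiger's conjecture," arXiv:2608.12126.

[11] D. R. Karger, P. N. Klein, and R. E. Tarjan, "A randomized linear-time algorithm to find minimum spanning trees," *J. ACM*, vol. 42, no. 2, pp. 321–328, 1995.

[12] B. Reed and D. R. Wood, "Forcing a sparse minor," arXiv:1402.0272.
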